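# On the optimal stability margin of vehicular lattice formations with small average mistuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability margin of $N=n^D$ double-integrator vehicles whose information graph is a square $D$-dimensional lattice with reference vehicles along one face. Each vehicle puts nonnegative weights, nominally equal to $1$, on the relative positions of its neighbors. Damping comes either from absolute velocity with a common gain, or from relative velocities with the same weights as the positions. Hao and Barooah showed that mistuning every vehicle by $\epsilon$ guarantees a margin of order $\epsilon^2$ for all $N$. We determine, up to constant factors, the best margin available when the same average mistuning $\epsilon\le 1/2$ may be distributed arbitrarily among the vehicles. It is $n^{-2}+\epsilon^2$ for $D\le2$, $n^{-2}+\epsilon/\log(2/\epsilon)$ for $D=3$, and $n^{-2}+\epsilon$ for $D\ge4$. The quadratic law is therefore optimal on the line and in the plane, and far from optimal in higher dimensions. The optimal order is attained by letting at most $\epsilon N$ vehicles ignore some of their neighbors. It cannot be exceeded even if these vehicles use arbitrarily large weights.

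## I. Introduction

We consider a large formation of vehicles that must follow a constant-velocity trajectory while keeping fixed separations. Each vehicle is a double integrator and uses measurements relative to its neighbors in a lattice. The stability margin, which is the decay rate of the slowest closed-loop mode, describes how quickly errors eventually disappear. If all neighbors are weighted equally, the margin of a lattice of side $n$ is of order $n^{-2}$.

This loss can be avoided by *mistuning* the weights. Barooah, Mehta and Hespanha [2] and Hao, Barooah and Mehta [3] optimized vanishingly small mistunings by a perturbation analysis. Hao and Barooah [1] then proved that front and back weights $1\pm\epsilon$ give a size-independent margin of order $\epsilon^2$. Their bound is the same in every dimension, and they obtained a related result for consensus in [4]. Herman et al. [5] proved a size-independent bound on the Laplacian eigenvalues of platoons in which the asymmetry varies, provided that every vehicle has at least a fixed amount of it. In the continuum, the corresponding problem of optimizing a principal eigenvalue over drifts has been studied under a pointwise bound on the drift [7], [8].

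In these designs the mistuning is spread over the whole formation. They do not tell us whether it is better to mistune all vehicles slightly or a few vehicles strongly, or how many vehicles must be retuned to reach a given margin.

In this paper we answer both questions up to constant factors, for square lattices with reference vehicles on one face. We keep the feedback structure of [1], in which a single matrix of nonnegative weights describes the coupling, and we constrain only the *average* deviation $\epsilon$ from the nominal weights. The best size-independent margin turns out to be of order $\epsilon^2$ for $D\le2$, $\epsilon/\log(2/\epsilon)$ for $D=3$, and $\epsilon$ for $D\ge4$. To our knowledge, neither the improvement for $D\ge3$ nor the matching upper bounds were known.

The optimal design is simple. Vehicles on a sparse family of lines follow only their predecessors, and these lines act as reference vehicles for the others. Its analysis is a discrete version of the classical eigenvalue estimate for a domain with small holes [9]. Most of the work lies in showing that no other arrangement does better when $D=2$ or $D=3$. For $D=2$ we adapt the idea behind Painlevé's theorem that analytic capacity is bounded by length [11]. For $D=3$ we prove a growth lemma in the style of Landis [13] and count scales as in Wiener's criterion.

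We study only the stability margin. Asymmetric control and predecessor following can amplify disturbances strongly [5], [6], [16], and we claim no improvement in that respect.

Section II states the problem and the main result. Section III analyzes the design, and Section IV proves the upper bound. A summary is given in Section V, and the growth lemma is proved in the appendix.

## II. Problem statement and main result

### A. Problem statement

The real vehicles are indexed by $\Lambda=\{1,\dots,n\}^D$, so that $N=n^D$. The reference vehicles are indexed by $\{0\}\times\{1,\dots,n\}^{D-1}$. We write $x\sim y$ if $x$ and $y$ are lattice neighbors. Let $p_x$ be the tracking error of vehicle $x$ in one coordinate, with $p_x=0$ for a reference vehicle. A *design* assigns a weight $w_{xy}\ge0$ to every real vehicle $x$ and each of its neighbors $y$. It defines the $N\times N$ matrix $L$ by

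$$
(Lp)_x=\sum_{y\sim x}w_{xy}(p_x-p_y),\qquad x\in\Lambda .
$$

Fix $k_0,b_0>0$. As in [1], we consider relative position feedback combined with either absolute velocity (RPAV) or relative velocity (RPRV) feedback:

$$
\text{RPAV:}\quad \ddot p=-k_0Lp-b_0\dot p,\qquad\qquad \text{RPRV:}\quad \ddot p=-k_0Lp-b_0L\dot p. \tag{1}
$$

The *nominal* design has all weights equal to $1$.

**Definition 1.** The *stability margin* is $S=-\max\operatorname{Re}s$, where $s$ ranges over the closed-loop eigenvalues of (1). The *mistuning* of a vehicle $x$ and of a set $U\subset\Lambda$ are

$$
a_x=\min\Big\{1,\ \max_{y\sim x}|w_{xy}-1|\Big\},\qquad a(U)=\sum_{x\in U}a_x .
$$

A design *meets the budget* $\epsilon$ if $a(\Lambda)\le\epsilon N$. The supremum of $S$ over these designs is denoted by $S^*(n,\epsilon)$.

Every departure from the nominal weights is charged, whether or not it is symmetric. The budget $\epsilon$ allows all weights to change by $\epsilon$. It also allows $\epsilon N$ vehicles to choose arbitrary nonnegative weights.

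The following proposition records the results with which we compare.

**Proposition 1 ([1], [3]).** For both types of feedback in (1):

1. The nominal design has a margin of order $n^{-2}$.
2. Let every vehicle use weight $1+\epsilon$ toward the reference face, $1-\epsilon$ away from it, and $1$ in all other directions, where $0<\epsilon<1$. Then $L$ has real eigenvalues. The smallest is at least $2-2\sqrt{1-\epsilon^2}$ and tends to this value as $n\to\infty$. The resulting size-independent margin is of order $\epsilon^2$.

The design in part 2 meets the budget $\epsilon$. We call it the *uniform design*.

### B. Main result

Define

$$
\varphi_D(\epsilon)=\begin{cases}\epsilon^2, & D=1,2,\\ \epsilon/\log(2/\epsilon), & D=3,\\ \epsilon, & D\ge4.\end{cases}
$$

**Theorem 1.** Consider either closed loop in (1), with nonnegative weights. There are constants $c,C>0$, depending only on $D,k_0,b_0$, such that for all $n\ge1$ and $0<\epsilon\le1/2$,

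$$
c\,\big(n^{-2}+\varphi_D(\epsilon)\big)\ \le\ S^*(n,\epsilon)\ \le\ C\,\big(n^{-2}+\varphi_D(\epsilon)\big). \tag{2}
$$

The lower bound is achieved by a design with weights in $\{0,1\}$ that differs from the nominal design at no more than $\epsilon N$ vehicles.

**Remark 1.** Comparing Theorem 1 with Proposition 1 gives the following.

1. For $D\le2$ and $n\ge1/\epsilon$, the uniform design is optimal up to a constant factor. For $D\ge3$ and large $n$, it loses a factor that grows without bound as $\epsilon\to0$.
2. The improvement requires concentrating the mistuning. If $a_x\le\epsilon$ for every $x$, then Lemmas 1 and 2 below give $S\le C(n^{-2}+\epsilon^2)$ in every dimension.
3. Inverting $\varphi_D$ gives the number of vehicles that must be retuned. Let the target margin $\sigma$ be below a small constant and above a large constant times $n^{-2}$. The least fraction of vehicles whose weights must change is of order $\sqrt\sigma$ for $D\le2$, $\sigma\log(1/\sigma)$ for $D=3$, and $\sigma$ for $D\ge4$.

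From now on, $c$ and $C$ denote positive constants that depend at most on $D,k_0,b_0$ and may change from line to line.

## III. Stability margin with sparse mistuning

For nonempty $U\subset\Lambda$, let $L_U$ be the principal submatrix of $L$ indexed by $U$. Let $\lambda(U)$ be the smallest real part of its eigenvalues, and put $\lambda=\lambda(\Lambda)$. We use two consequences of the Perron–Frobenius theorem [14].

- The number $\lambda(U)$ is itself an eigenvalue of $L_U$, and $0\le\lambda\le\lambda(U)$.
- If all weights are positive and $U$ is connected, then $\lambda(U)>0$ and has a positive eigenvector. Moreover, $L_U^{-1}$ has positive entries and spectral radius $1/\lambda(U)$.

**Lemma 1.** For both types of feedback, $S\le C\lambda$. If all eigenvalues of $L$ are real, then also $S\ge c\min\{1,\lambda\}$.

*Proof.* We triangularize $L$ as in [1]. The closed-loop eigenvalues are the roots of $s^2+b_0s+k_0\mu$ (RPAV) or $s^2+b_0\mu s+k_0\mu$ (RPRV), where $\mu$ ranges over the eigenvalues of $L$. Let $\mu\ge0$ be real. By the quadratic formula, the decay rate of the slower root lies between $\min\{b_0/2,\,k_0\mu/b_0\}$ and $2k_0\mu/b_0$ in the first case. It lies between $\min\{b_0\mu/2,\,k_0/b_0\}$ and $b_0\mu/2$ in the second. Apply the upper estimates to $\mu=\lambda$ and the lower estimates to every eigenvalue. ∎

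*Proof of the lower bound in Theorem 1.* The nominal design has real spectrum and $\lambda=2-2\cos\frac{\pi}{2n+1}\ge cn^{-2}$. We may use the better of two designs. It therefore suffices, when $\varphi_D(\epsilon)>n^{-2}$, to find a design of the stated form with real spectrum and $\lambda\ge c\varphi_D(\epsilon)$.

For $D=1$, put $\ell=\lceil1/\epsilon\rceil$ and let every vehicle whose index is a multiple of $\ell$ ignore the vehicle behind it. Then $L$ is block triangular, and its diagonal blocks are those of nominal platoons with at most $\ell$ vehicles. The spectrum is real and $\lambda\ge c\epsilon^2$.

For $D\ge2$, put $\ell=\lceil\epsilon^{-1/(D-1)}\rceil$. If $\ell>n$, then $\varphi_D(\epsilon)\le n^{-2}$, so we may assume $\ell\le n$. Partition the cross-section $\{1,\dots,n\}^{D-1}$ into boxes whose side lengths lie in $[\ell,2\ell)$, and mark one point in each box. For each marked point $z$, call $\{1,\dots,n\}\times\{z\}$ a *guide line*. A vehicle on a guide line puts weight $1$ on its neighbor toward the reference face and weight $0$ on the others. All other vehicles keep their nominal weights. At most $N\ell^{-(D-1)}\le\epsilon N$ vehicles are changed.

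The matrix $L$ is block triangular. The block of the guide lines is triangular with unit diagonal. The other block is symmetric, with quadratic form $\sum_{\text{edges}}(u(x)-u(y))^2$, where $u=0$ on the guide lines and the reference vehicles. In particular, the spectrum is real.

To bound this form from below, keep only the edges inside the sets $\{j\}\times V$, where $V$ is a box of the partition. On one such set, let $\mathcal E$ be the sum over these edges, and expand $u=\sum_m\hat u_m\phi_m$ in the orthonormal cosine eigenbasis of the graph Laplacian of $V$. The indices satisfy $m\in\{0,\dots,2\ell\}^{D-1}$, the eigenvalues satisfy $\mu_m\ge\|m\|_2^2/\ell^2$, and $|\phi_m|\le C|V|^{-1/2}$, with $\phi_0=|V|^{-1/2}$. Since $u$ vanishes at the marked point, $|\hat u_0|\le C\sum_{m\ne0}|\hat u_m|$. The Cauchy–Schwarz inequality gives

$$
\sum_m\hat u_m^2\ \le\ C\mathcal E\sum_{m\ne0}\frac1{\mu_m}\ \le\ C\mathcal E\,\ell^2\sum_{m\neq0}\|m\|_2^{-2}.
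$$

The last sum is $O(1)$ for $D=2$, $O(\log 2\ell)$ for $D=3$, and $O(\ell^{D-3})$ for $D\ge4$. In each case the right side is at most $C\mathcal E/\varphi_D(\epsilon)$. Summing over the sets $\{j\}\times V$ gives $\lambda\ge c\varphi_D(\epsilon)$, and Lemma 1 completes the proof. ∎

## IV. Upper bound on the stability margin

By Lemma 1, it remains to show that every design meeting the budget $\epsilon\le1/2$ satisfies

$$
\lambda\le C\big(n^{-2}+\varphi_D(\epsilon)\big). \tag{3}
$$

Replacing zero weights by small positive ones increases no $a_x$ and changes $\lambda$ arbitrarily little. *We therefore assume throughout this section that all weights are positive.*

Call a vehicle *regular* if $a_x\le1/2$, and *irregular* otherwise. A regular vehicle has weights in $[1/2,3/2]$, and a set $U$ contains at most $2a(U)$ irregular vehicles. Since $\epsilon\le1/2$, some vehicle $x$ is regular. Hence

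$$
\lambda\le\lambda(\{x\})\le3D. \tag{4}
$$

### A. A general bound and reduction to a single cube

Our first estimate uses a standard symmetrization, which is a form of the Donsker–Varadhan principle [10].

**Lemma 2.** For a design meeting the budget $1/2$, we have $\lambda\le C\big(n^{-2}+N^{-1}\sum_xa_x^2\big)$.

*Proof.* By (4), we may assume $\sum_xa_x^2\le N/16$, so that at most $N/4$ vehicles are irregular. Let $v>0$ satisfy $Lv=\lambda v$. For any $u\ge0$ that vanishes on the reference vehicles, the inequality of arithmetic and geometric means gives

$$
\lambda\sum_{x\in\Lambda}u_x^2=\sum_{x\in\Lambda}u_x^2\frac{(Lv)_x}{v_x}\le\sum_{\text{edges }xy}\big(\sqrt{w_{xy}}\,u_x-\sqrt{w_{yx}}\,u_y\big)^2 .
$$

Here an edge to a reference vehicle $y$ contributes $w_{xy}u_x^2$. Take $u_x=x_1/n$ at regular vehicles, where $x_1$ is the first coordinate of $x$, and $u_x=0$ elsewhere. Then $\sum u_x^2\ge N/16$.

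An edge to a reference vehicle contributes at most $2n^{-2}$. An edge between regular vehicles contributes at most $(n^{-1}+a_x+a_y)^2$. Any other edge contributes at most $3/2\le6(a_x^2+a_y^2)$. Summing proves the lemma. ∎

Since $a_x^2\le a_x$, Lemma 2 proves (3) for $D\ge4$. Its proof treats irregular vehicles as if they were reference vehicles, which loses too much when $D\le3$. The difference can be seen in the random walk that jumps from $x$ to $y$ at rate $w_{xy}$. A reference vehicle absorbs this walk, whereas a mistuned vehicle can only pass it on. The next lemma says that a small amount of mistuning cannot remove the walk quickly from a cube.

For lattice points, $|x|$ denotes the maximum norm, and $B(x,r)=\{y\in\mathbb Z^D:|y-x|\le r\}$.

**Lemma 3.** Let $D\in\{2,3\}$. There are an integer $K\geq1$ and constants $\delta,c_0,\ell_0>0$ with the following property. Let $\ell\ge\ell_0$ be an integer, and let $Q=B(o,\ell)$ and $U=B(o,K\ell)\subset\{2,\dots,n-1\}^D$. Suppose that

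$$
a(U)\le\delta\ell\quad(D=2),\qquad\qquad a(U)\le\delta\ell\log\ell\quad(D=3). \tag{5}
$$

Put $P=(L_U^{T})^{-1}$ if $D=2$ and $P=L_U^{-1}$ if $D=3$. Call $E\subset Q$ *large* if it consists of regular vehicles and $|E|\ge|Q|/2$. Then large sets exist, and for every large $E$ there is a large $E'$ such that

$$
P\mathbf 1_E\ge c_0\ell^2\,\mathbf 1_{E'}.
$$

We prove Lemma 3 in the next two subsections, after deducing the theorem from it.

*Proof of the upper bound in Theorem 1.* Let $D\in\{2,3\}$, and put

$$
\ell=\big\lfloor\gamma\min\{n,\varphi_D(\epsilon)^{-1/2}\}\big\rfloor ,
$$

where $\gamma\le1/(6K)$ is a small constant. If $\ell<\max\{\ell_0,1/\gamma\}$, then $n^{-2}+\varphi_D(\epsilon)\ge c$, and (3) follows from (4).

Otherwise $\{2,\dots,n-1\}^D$ contains at least $(n/(12K\ell))^D$ disjoint cubes of radius $K\ell$. One of them, $U$, satisfies $a(U)\le\epsilon(12K\ell)^D$. For $D=2$ we have $\epsilon\ell\le\gamma$. For $D=3$ we have $\epsilon\ell^2\le4\gamma^2\log\ell$. Indeed, if $\ell^4\ge2/\epsilon$, this follows from $\epsilon\ell^2\le\gamma^2\log(2/\epsilon)$, and otherwise it follows from $\epsilon\ell^2\le2\ell^{-2}\le2\gamma^2$. Thus (5) holds when $\gamma$ is small enough.

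Applying Lemma 3 repeatedly gives large sets $E_0,E_1,\dots$ with $P^j\mathbf 1_{E_0}\ge(c_0\ell^2)^j\mathbf 1_{E_j}$. The spectral radius of $P$ is therefore at least $c_0\ell^2$. Hence $\lambda\le\lambda(U)\le1/(c_0\ell^2)$, which is (3).

For $D=1$, place $n$ copies of the platoon side by side and join them with nominal weights. The resulting two-dimensional design meets the same budget. Its matrix is $L\otimes I+I\otimes T$, where $T$ is the Laplacian of a path. The smallest eigenvalue of $T$ is $0$, so $\lambda$ is unchanged and the case $D=2$ applies. ∎

In the proof of Lemma 3 we translate $o$ to the origin and write

$$
\Delta u(x)=\sum_{y\sim x}(u(y)-u(x)).
$$

We take $\delta\le1$ and $\ell_0$ so large that (5) leaves at most $|Q|/4$ irregular vehicles in $U$. Large sets then exist, and it suffices to prove that

$$
P\mathbf 1_E\ge c_0\ell^2\ \text{ at all but }|Q|/4\text{ points of }Q. \tag{6}
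$$

We fix $K$ first, then $\delta$, and then $\ell_0$. The constants $c,C$ do not depend on $\delta$.

### B. Proof of Lemma 3 for the 2-D lattice

Let $f=\mathbf 1_E/|E|$, so that $\sum f=1$ and $f\le\ell^{-2}$. Let $\nu=Pf$, extended by zero outside $U$. Then $\nu>0$ on $U$, and

$$
\sum_{y\sim x}\big(\nu(x)w_{xy}-\nu(y)w_{yx}\big)=f(x),\qquad x\in U. \tag{7}
$$

Since $P\mathbf 1_E\ge\ell^2\nu$, it suffices to show that $\nu>1$ on most of $Q$. We compare $\nu$ with a solution $h$ of the nominal equation and show that $e^{h-\nu}$ is close to the modulus of a holomorphic function.

*Step 1: the nominal solution.* The potential kernel $\Gamma$ of $\mathbb Z^2$ satisfies $\Delta\Gamma=\mathbf 1_{\{0\}}$ and

$$
\Gamma(x)=\tfrac1{2\pi}\log(1+|x|)+O(1),\qquad |\Gamma(x)-\Gamma(y)|\le\frac{C}{1+|x|}\quad(y\sim x);
$$

see [15, Ch. 4]. Because $f$ is a probability distribution on $Q$ bounded by $\ell^{-2}$,

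$$
(\Gamma*f)(x)=\tfrac1{2\pi}\log\ell+\tfrac1{2\pi}\log(1+|x|/\ell)+O(1).
$$

Hence we can fix an absolute constant $K\ge32$, and add a constant to $-\Gamma*f$, to obtain a function $h$ with $-\Delta h=f$ and

$$
h\ge2\text{ on }Q,\qquad h(x)\le0\text{ for }|x|\ge K\ell/8,\qquad h\le C,\qquad |h(x)-h(y)|\le C/\ell\ \ (y\sim x). \tag{8}
$$

*Step 2: a logarithmic energy estimate.* We follow Moser's argument [12]. If $x\sim y$ are regular vehicles in $U$, then (7) at $y$ gives $\nu(x)w_{xy}\le\nu(y)\sum_zw_{yz}$. Thus

$$
1/12\le\nu(y)/\nu(x)\le12. \tag{9}
$$

Let $0\le\chi\le1$ be a cutoff with Lipschitz constant $C/\ell$ that equals $1$ on $B(0,K\ell/2+2)$ and vanishes for $|x|\ge K\ell$. Put $\zeta=\chi$ at regular vehicles and $\zeta=0$ elsewhere. Multiplying (7) by $\zeta^2/\nu$ and summing gives

$$
0\le\sum_{\text{edges }xy\text{ in }U}\Big[\zeta_x^2\big(w_{xy}-w_{yx}t\big)+\zeta_y^2\big(w_{yx}-w_{xy}/t\big)\Big],\qquad t=\frac{\nu(y)}{\nu(x)}.
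$$

If an endpoint is irregular, the bracket is at most $3/2\le3(a_x+a_y)$. If both endpoints are regular, then by (9) replacing the weights by $1$ changes the bracket by at most $C(a_x+a_y)$. After this replacement it equals

$$
(\chi_x-\chi_y)^2-\big(\chi_x\sqrt t-\chi_y/\sqrt t\big)^2 .
$$

We have $\sum(\chi_x-\chi_y)^2\le C$ and $(\sqrt t-1/\sqrt t)^2\ge(\log t)^2$. Taking $\ell_0\ge1/\delta$, we obtain

$$
\sum\Big(\log\frac{\nu(y)}{\nu(x)}\Big)^2\le C\big(1+a(U)\big)\le C\delta\ell , \tag{10}
$$

where the sum is over edges between regular vehicles in $B(0,K\ell/2+2)$.

Let $U'=B(0,K\ell/2+1)$, and let $e_1,e_2$ be the coordinate vectors. Call $x\in U'$ *clean* if $x$, $x+e_1$ and $x+e_2$ are regular. For clean $x$, put

$$
\tau(x)=\ell^{-2}+a_x+\sum_{j=1,2}\Big[a_{x+e_j}+\Big(\log\frac{\nu(x+e_j)}{\nu(x)}\Big)^2\Big].
$$

Put $\tau(x)=1$ at the other points of $U'$, of which there are at most $6a(U)$. By (5) and (10),

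$$
\sum_{x\in U'}\tau(x)\le C\delta\ell. \tag{11}
$$

*Step 3: approximate Cauchy–Riemann equations.* Put $g=\nu-h$ and

$$
I(x,y)=\nu(x)w_{xy}-\nu(y)w_{yx}-h(x)+h(y).
$$

This flow is antisymmetric, and by (7) it has zero divergence at every point of $U$. Since $U$ is a square, the flow has a real stream function $\psi$ on the unit squares that have a corner in $U$. Label each unit square by its lower left corner and write $I_j=I(x,x+e_j)$. The defining relations are

$$
\psi(x)-\psi(x-e_2)=-I_1,\qquad \psi(x)-\psi(x-e_1)=I_2 .
$$

With $i=\sqrt{-1}$, define

$$
\Phi(x)=e^{-g(x)-i\psi(x)},\qquad \Phi_j(x)=e^{-g(x)-i\psi(x-e_j)}\quad(j=1,2),
$$

$$
R(x)=\Phi_1(x+e_1)-\Phi_1(x)+i\big(\Phi_2(x+e_2)-\Phi_2(x)\big).
$$

We claim that for $x\in U'$ and $j=1,2$,

$$
|R(x)|\le C\tau(x),\qquad |\Phi_j(x)-\Phi(x)|^2+|\Phi_j(x+e_j)-\Phi(x)|^2\le C\tau(x). \tag{12}
$$

Since $\nu\ge0$ and $h\le C$, the functions $\Phi,\Phi_1,\Phi_2$ are bounded by a constant, however large the weights are. This proves (12) at points that are not clean.

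At a clean point, put $d_j=g(x+e_j)-g(x)$. Then

$$
\Phi_j(x+e_j)=\Phi(x)e^{-d_j},\qquad \Phi_1(x)=\Phi(x)e^{iI_2},\qquad \Phi_2(x)=\Phi(x)e^{-iI_1},
$$

and therefore

$$
R(x)=\Phi(x)\big[e^{-d_1}-e^{iI_2}+ie^{-d_2}-ie^{-iI_1}\big].
$$

The bracket has no constant term, and its linear part is $-(d_1+I_1)-i(d_2+I_2)$. With $y=x+e_j$,

$$
d_j+I_j=\nu(x)(w_{xy}-1)-\nu(y)(w_{yx}-1).
$$

Thus (8) and (9) give

$$
|d_j+I_j|\le C\nu(x)\tau(x),\qquad d_j^2+I_j^2\le C(1+\nu(x))^2\tau(x).
$$

They also give $e^{-g}\le Ce^{-\nu(x)/12}$ at each of $x$, $x+e_1$ and $x+e_2$. Taylor's formula now bounds both left sides in (12) by $Ce^{-\nu(x)/12}(1+\nu(x))^2\tau(x)\le C\tau(x)$. This proves the claim.

*Step 4: the maximum principle.* Identify $\mathbb R^2$ with $\mathbb C$, and let $\Omega$ be the open disc of radius $K\ell/2$ about the origin. Extend $\Phi$ and $R$ as constants on each square $x+[0,1)^2$. On this square, let $F_j$ interpolate linearly in the $j$-th coordinate between $\Phi_j(x)$ and $\Phi_j(x+e_j)$, and be constant in the other coordinate.

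The function $F_1$ is continuous along horizontal lines, and $F_2$ is continuous along vertical lines. Hence $\partial_1F_1+i\partial_2F_2=R$ as distributions on $\Omega$, that is,

$$
(\partial_1+i\partial_2)F_1=R+i\partial_2(F_1-F_2).
$$

By (11) and (12), $\|R\|_{L^1(\Omega)}\le C\delta\ell$ and $\|F_j-\Phi\|_{L^2(\Omega)}^2\le C\delta\ell$.

Let $W_1$ be the convolution of $R\mathbf 1_\Omega$ with $1/(2\pi z)$, the fundamental solution of $\partial_1+i\partial_2$. Let $W_2$ be obtained from $(F_1-F_2)\mathbf 1_\Omega$ by the Fourier multiplier $i\xi_2/(\xi_1+i\xi_2)$, which has modulus at most $1$. Then $H=F_1-W_1-W_2$ satisfies $(\partial_1+i\partial_2)H=0$ on $\Omega$, so it is holomorphic by Weyl's lemma.

Integrating the kernel gives $\|W_1\|_{L^1(\Omega)}\le C\ell\|R\|_{L^1(\Omega)}$. We estimate $W_2$ and $F_1-\Phi$ by Plancherel's theorem and the Cauchy–Schwarz inequality. Since $\delta\ell\ge1$, this yields

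$$
\int_\Omega|H-\Phi|\le C\ell\cdot\delta\ell+C\ell\sqrt{\delta\ell}\le C\delta\ell^2. \tag{13}
$$

On the annulus with radii $K\ell/4$ and $K\ell/2$, we have $|\Phi|=e^{h-\nu}\le1$ by (8). The function $(|H|-1)_+$ is subharmonic. Apply Poisson's inequality on the circles of this annulus and average over their radii. By (13), $(|H|-1)_+\le C\delta$ on the disc of radius $K\ell/8$. For small $\delta$, it follows that $|H|\le2$ on every square $x+[0,1)^2$ with $x\in Q$.

If $x\in Q$ and $\nu(x)\le1$, then $|\Phi(x)|\ge e$ by (8), so $|H-\Phi|\ge e-2$ on the square of $x$. By (13), there are at most $C\delta\ell^2$ such points. For small $\delta$ this proves (6) with $c_0=1$. ∎

### C. Proof of Lemma 3 for the 3-D lattice

For finite $V\subset\mathbb Z^3$, let $G_V$ be the inverse of $-\Delta$ on $V$ with zero values outside $V$. It is symmetric, has nonnegative entries, and increases with $V$. We use the standard estimates [15, Ch. 4]

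$$
G_V(x,y)\le\frac{C}{1+|x-y|},\qquad G_V(x,y)\ge\frac{c}{1+|x-y|}\ \text{ if }B\big(x,K_0(1+|x-y|)\big)\subset V, \tag{14}
$$

where $K_0$ is an absolute positive integer. Comparison with the functions $((r+1)^2-x_j^2)/2$ also gives, for integer $r$,

$$
(G_{B(0,r)}\mathbf 1)(x)\le(r+1)(r+1-|x|). \tag{15}
$$

Take $K=3K_0+1$, $G=G_U$ and $f=\ell^{-2}\mathbf 1_E$. By (14) and (15), there is a constant $c_1>0$ with

$$
Gf\ge c_1\ \text{ on }Q,\qquad Gf\le C\ \text{ on }U. \tag{16}
$$

We write $\operatorname{osc}_Vv=\max_Vv-\min_Vv$.

*Step 1: a comparison function.* Consider the functions $v\ge0$ that vanish outside $U$ and satisfy

$$
-\Delta v\le f\quad\text{and}\quad L_Uv\le f\qquad\text{on }U. \tag{17}
$$

This set contains $0$, and it is compact because $v\le Gf$. Choose a member $v$ with the largest sum. At each $x\in U$, one of the inequalities in (17) is an equality. Otherwise we could increase $v(x)$ slightly, which does not increase the left sides at any other point.

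Put $q=f+\Delta v\ge0$ on $U$. Then

$$
Pf\ge v=Gf-Gq,\qquad 0\le v\le C,\qquad 0\le Gq\le C. \tag{18}
$$

We will show that $Gq$ is small on average, using two properties of $v$. The first is

$$
q(x)\le12a_x\operatorname{osc}_{B(x,1)}v. \tag{19}
$$

To see this, suppose $q(x)>0$, so that $(L_Uv)(x)=f(x)$. If $x$ is regular, use $q(x)=\sum_y(w_{xy}-1)(v(x)-v(y))$. If $x$ is irregular, then $f(x)=0$, so $q(x)=\Delta v(x)$, and $a_x>1/2$.

The second property is a minimum principle. At each $x\in U$, the equality in (17) shows that $v(x)$ is at least an average of its neighboring values with positive weights. Hence the minimum of $v$ over any cube $B(x,t)\subset U$ is attained at a point $y$ with $|y-x|=t$. This property would fail if $U$ contained reference vehicles.

We can therefore apply Lemma 4 of the appendix. It provides constants $\eta,\theta\in(0,1)$ such that, for every integer $r\ge1$ with $B(x,8r)\subset U$,

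$$
a\big(B(x,8r)\big)\le\eta r\quad\Longrightarrow\quad\operatorname{osc}_{B(x,r)}v\le\theta\operatorname{osc}_{B(x,8r)}v+\frac{r^2}{\eta\ell^2}. \tag{20}
$$

*Step 2: counting scales.* Let $r_j=8^j$ and $J=\lfloor\frac14\log_8\ell\rfloor$. Call $j\in\{0,\dots,J-1\}$ *sparse at* $x$ if $a(B(x,r_{j+1}))\le\eta r_j$. We split $U$ into three sets:

- $U_0$ consists of the points with $|x|>K\ell-\sqrt\ell$.
- $U_1$ consists of the points outside $U_0$ at which at least $J/2$ indices are sparse.
- $U_2$ consists of the remaining points.

Write $q(V)=\sum_{x\in V}q(x)$. By (18) and (19), $q(U_0)\le Ca(U)$. By (15), $G\mathbf 1\le C\ell^{3/2}$ on $U_0$.

Let $x\in U_1$. Pass from $B(x,r_J)$ down to $B(x,1)$, using (20) at the sparse indices and monotonicity of the oscillation at the others. This gives

$$
\operatorname{osc}_{B(x,1)}v\le C\theta^{J/2}+CJ\ell^{-3/2}\le C\ell^{-\alpha}
$$

for an absolute $\alpha>0$. By (19), $q(U_1)\le C\ell^{-\alpha}a(U)$.

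Let $x\in U_2$. For large $\ell$, the lower bound in (14) holds for all $y\in B(x,r_J)$. At least $J/2$ indices are not sparse, so

$$
(Ga)(x)\ge c\sum_{y\in B(x,r_J)}\frac{a_y}{1+|x-y|}\ge c\sum_{j=1}^J\frac{a(B(x,r_j))}{r_j}\ge c\log\ell .
$$

The symmetry of $G$ and (18) now give

$$
c\,q(U_2)\log\ell\le\sum_{x\in U}q(x)(Ga)(x)=\sum_{y\in U}a_y(Gq)(y)\le Ca(U).
$$

*Step 3: conclusion.* Combining the three estimates with $G\mathbf 1\le C\ell^2$ and (5), we obtain

$$
\sum_{x\in U}(Gq)(x)=\sum_{y\in U}q(y)(G\mathbf 1)(y)\le Ca(U)\Big(\ell^{3/2}+\ell^{2-\alpha}+\frac{\ell^2}{\log\ell}\Big)\le C\delta\ell^3 .
$$

For small $\delta$, it follows that $Gq\le c_1/2$ at all but $|Q|/4$ points of $Q$. At these points $Pf\ge c_1/2$, by (16) and (18). This proves (6) with $c_0=c_1/2$. ∎

## V. Summary

We determined the order of the best stability margin of a square lattice formation, with reference vehicles on one face, under a bound $\epsilon$ on the average mistuning. In dimensions one and two, the $\epsilon^2$ law of Hao and Barooah cannot be improved by any redistribution of the mistuning. In higher dimensions, concentrating the mistuning on guide lines raises the size-independent margin to order $\epsilon/\log(2/\epsilon)$ for $D=3$ and to order $\epsilon$ for $D\ge4$. Both orders are optimal.

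The upper bounds assume nonnegative weights and, for RPRV feedback, the same weights on positions and velocities. They do not cover negative weights, independently chosen velocity weights, or dynamic controllers.

## Appendix

Besides (14) and (15), we use two standard facts on $\mathbb Z^3$; see [15, Chs. 3 and 6].

- *Harnack's inequality.* If $h$ is harmonic on $B(z,2s)$ and nonnegative on this cube and its outer boundary, then $h\le Ch(z)$ on $B(z,s)$.
- *A hitting estimate,* which follows from the invariance principle. For each $\kappa\in(0,1)$ there is $c_\kappa\in(0,1)$ such that the following holds for all integers $r\ge1$ and all $z\in B(0,2r)$. Simple random walk started in $B(0,r)$ visits $B(z,\kappa r)$ before leaving $B(0,7r)$ with probability at least $c_\kappa$.

**Lemma 4.** There are absolute constants $\eta,\theta\in(0,1)$ with the following property. Let $r\ge1$ be an integer and $B=B(0,8r)\subset\mathbb Z^3$. Let $v$ be a real function on $\mathbb Z^3$, and let $q,f,a$ be nonnegative functions on $B$. Suppose that:

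1. $\Delta v(x)=q(x)-f(x)$ and $q(x)\le12a_x\operatorname{osc}_{B(x,1)}v$ for all $x\in B$.
2. For each integer $1\le t\le8r$, the minimum of $v$ on $B(0,t)$ is attained at a point with $|x|=t$.
3. $a(B)\le\eta r$.

Then

$$
\operatorname{osc}_{B(0,r)}v\le\theta\operatorname{osc}_Bv+\eta^{-1}r^2\max_Bf .
$$

*Proof.* The constants in this proof do not depend on $\eta$. If $\operatorname{osc}_Bv\le\eta^{-1}r^2\max_Bf$, there is nothing to prove. Otherwise we subtract a constant from $v$ and rescale $v,q,f$ so that

$$
\min_Bv=0,\qquad \max_Bv=1,\qquad f\le\eta/r^2 .
$$

Let $m(t)=\min_{B(0,t)}v$, which is nonincreasing in $t$. If $m(r)\ge1/4$, then $\operatorname{osc}_{B(0,r)}v\le3/4$. We may therefore assume $m(r)<1/4$. We will find a cube of radius comparable to $r$ on which $v\le1/2$.

*Step 1: choice of a center.* Define a measure $\mu$ on $\mathbb Z$ by placing mass $m(j-1)-m(j)$ at each $1\le j\le8r$, and additional mass $a(\{|x|=j\})/(\eta r)$ at each $0\le j\le8r$. Its total mass is at most $2$.

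By the Hardy–Littlewood maximal inequality with constant $3$, at most $r$ integers $t$ satisfy $\mu([t-s,t+s])>6(2s+1)/r$ for some integer $s\ge0$. Hence there is an integer $t\in[r,2r]$ with $\mu([t-s,t+s])\le18s/r$ for all integers $s\ge1$.

By hypothesis 2, we can choose $z$ with $|z|=t$ and $v(z)=m(t)<1/4$. Put $u=v-v(z)$. The cube $B(z,s)$ lies in the shell $t-s\le|x|\le t+s$. Thus, for integers $1\le s\le4r$,

$$
u(z)=0,\qquad -18s/r\le u\le1\ \text{ on }B(z,s),\qquad a\big(B(z,s)\big)\le18\eta s. \tag{21}
$$

*Step 2: linear growth away from the center.* In this step $s$ and $\sigma$ range over $1,2,4,\dots$. Put $M(s)=\max_{B(z,s)}u\ge0$. For $s\le r$, let $V=B(z,2s)$ and write

$$
u=h-G_Vq+G_Vf\quad\text{on }V,
$$

where $h$ is harmonic on $V$ and equals $u$ on its outer boundary. By (21), $h\ge-54s/r$ and $h(z)\le(G_Vq)(z)$. By (15), $G_Vf\le9s/r$. Harnack's inequality for $h+54s/r$ therefore gives

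$$
M(s)\le C(G_Vq)(z)+Cs/r .
$$

By (14), hypothesis 1 and (21),

$$
(G_Vq)(z)\le C\sum_{\sigma\le2s}\frac{q(B(z,\sigma))}{\sigma}\le C\eta\sum_{\sigma\le2s}\Big(M(2\sigma)+\frac\sigma r\Big).
$$

Hence there is an absolute constant $C_1\ge1$ such that

$$
M(s)\le C_1\frac sr+C_1\eta\sum_{\sigma\le4s}M(\sigma),\qquad s\le r. \tag{22}
$$

Let $A=\max_{\sigma\le4r}rM(\sigma)/\sigma$. The terms with $\sigma>r$ are at most $1$, and (22) bounds the others by $C_1+8C_1\eta A$. If $\eta\le1/(16C_1)$, it follows that $A\le2C_1$. Consequently $u(y)\le4C_1|y-z|/r$ for $|y-z|\le r$. With $\kappa=1/(16C_1)$, we obtain $v\le1/2$ on $B(z,\kappa r)$.

*Step 3: reduction of the maximum.* On $B(0,7r)\setminus B(z,\kappa r)$ we have $-\Delta v\le\eta/r^2$. By (15), $v$ exceeds the harmonic function with the same boundary values by at most $64\eta$. These boundary values are at most $1$, and they are at most $1/2$ on $B(z,\kappa r)$. The hitting estimate gives

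$$
v\le1-c_\kappa/2+64\eta\quad\text{on }B(0,r).
$$

Take $\eta=\min\{1/(16C_1),\,c_\kappa/256\}$ and $\theta=1-c_\kappa/4$, which is at least $3/4$. Since $v\ge0$ on $B$, we conclude that $\operatorname{osc}_{B(0,r)}v\le\theta$. ∎
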